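# Energy-Aware Diffusion Least Mean Squares: When Can Sleeping Accelerate Convergence?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether an energy-aware diffusion least mean squares (LMS) network can converge faster by choosing when its nodes sleep. We study the worst-case decay of the error in the small step-size limit on undirected connected graphs. If the local LMS flows preserve a common cone, no activation schedule beats constant activation probabilities that spend the same energy at each node. For covariances in general position a converse holds: without a common cone, adding enough white excitation and making the coupling weak enough yields a network in which a periodic schedule beats keeping all nodes awake. A sign condition on one cycle removes the need for added excitation. In these weakly coupled networks an arbitrarily small fraction of sleep suffices. If some node has at least three neighbors, the rate can be raised from the smallest eigenvalue of the system matrix to nearly the mean of all its eigenvalues but the largest. Under a further sign condition it approaches the mean of all eigenvalues, which is optimal. The accelerating schedules depend on the covariances.**

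***Index Terms*—Adaptive networks, convergence rate, diffusion LMS, invariant cones, node activation, switched linear systems.**

## I. Introduction

This paper concerns the timing of node activations in diffusion least mean squares (LMS). In diffusion LMS [2], nodes estimate a common parameter by combining local LMS updates with averaging over neighbors. Gharehshiran, Krishnamurthy and Yin [1] placed these two operations on one timescale and allowed each node to suspend both by sleeping. The error then follows a linear differential inclusion whose free variables are the activation rates. They regard the fully active network as an evident bound on performance, and argue that the inclusion prevents an analytical convergence rate [1, Sec. VII-A].

Does a network really converge fastest when nobody sleeps? More generally, once the energy of every node is fixed, is there any value in coordinating when it is spent? Lowering a constant activation rate can only lower the eigenvalues that govern the error. Any gain must therefore come from the order of the activations. We show that both questions are governed by one geometric property of the regressor covariances.

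*Main Results:* The results concern the small step-size limit. Proposition 2.1 transfers the rates of periodic schedules to the stochastic recursion with independent data.

*1) An Averaging Inequality:* Call the covariances $R_k$ *aligned* if the flows $e^{-tR_k}$ preserve a common proper cone. Scalar parameters and commuting covariances are examples. In that case every schedule is at best as fast as its own time average, for all graphs, coupling strengths and horizons (Theorem 3.1).

*2) Acceleration by Sleeping:* Suppose the covariances are in general position, the graph has a *reversing walk* (Definition 3.2), and the coupling is weak. Then an arbitrarily small fraction of sleep brings the rate arbitrarily close to the mean of the $J$ smallest eigenvalues of the $N\times N$ system matrix, or above it. Here $J=2$ always, $J=N-1$ if some node has three neighbors, and $J=N$ under a further sign condition. The last value is optimal (Theorem 3.2).

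*3) A Necessary and Sufficient Condition:* Fix a connected graph and covariances in general position. Full activation is fastest for all coupling strengths and all levels of added white excitation if and only if the covariances are aligned (Theorem 3.3).

*Literature:* Diffusion with independent random activation is analyzed in [3], and [4] reports that sampling nodes less often slows convergence. Those models do not exploit the order of activations. The closest question arises for Markov chains. Peres and Winkler [5] proved that omitting updates cannot help a monotone spin system started from an extreme state. Holroyd [6] gave finite non-monotone examples in which one extra update increases the distance to stationarity. Theorem 3.1 is an analogue of the first result, with the stronger comparison at equal energy. Theorem 3.2 is an analogue of the second, with a gain in the exponential rate that can be arbitrarily large.

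Comparison with the time average is known for parabolic equations with a time-dependent potential [7], but it fails for general positive switched systems [8]. Our proof combines log-convexity, in the manner of Kingman [9], with the duality estimate of Pierre and Schmitt [10].

Added rotations are known to bring a decay rate to the mean eigenvalue [11]. Bochi and Morris [12] reach the corresponding determinant bound by perturbing a family of matrices that has no dominated splitting; see [13] for related semigroup theory. Sleeping permits neither added rotations nor arbitrary perturbations. We borrow the cancellation step of [12] and show that the given activation rates can carry it out. To do so we use a Lie algebra argument in the style of [14], the sign change of eigenvectors around a degeneracy [15], and the exchange of two particles at a junction of a graph [16]. Eigenvalue degeneracies play a related role in quantum control [17].

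*Organization:* Section II gives the model and Section III states the theorems. Sections IV and V contain the proofs. Examples appear in Section VI, and Section VII concludes.

## II. Diffusion LMS With Scheduled Activation

Section II-A recalls the recursion of [1]. Section II-B defines schedules and their rates.

### A. Network Model

Nodes $k=1,\dots,K$, with $K\ge2$, observe $y_n^k=h_n^k\overline\theta+v_n^k$, where $\overline\theta\in\mathbb R^M$. A prime denotes transposition, and each covariance $R_k=\mathbb E\,h_n^{k\prime}h_n^k$ is positive definite. The graph is connected, with weights $q_{kl}=q_{lk}$ that are positive on edges and zero otherwise. Its weighted Laplacian is $L$, and $\eta>0$ is the coupling strength.

If node $k$ sleeps ($a_n^k=0$), it keeps its estimate. If it is active ($a_n^k=1$), it computes
$$
\phi^k=\theta_{n-1}^k+\varepsilon\eta\sum_l q_{kl}(\theta_{n-1}^l-\theta_{n-1}^k),\qquad
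\theta_n^k=\phi^k+\varepsilon h_n^{k\prime}(y_n^k-h_n^k\phi^k). \tag{1}
$$

### B. Schedules and Convergence Rates

Put $N=KM$ and
$$
R=\operatorname{diag}\{R_1,\dots,R_K\},\quad A=R+\eta L\otimes I_M,\quad D(m)=\operatorname{diag}\{m_1I_M,\dots,m_KI_M\}.
$$
The eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_N$. A *schedule* is a piecewise constant map $m:[0,\infty)\to[0,1]^K$, where $m_k(t)$ is the activation rate of node $k$. The limiting error dynamics of [1] is
$$
\dot x=-D(m(t))Ax . \tag{2}
$$
Let $\Phi(t)$ be its transition matrix, and let $\|\cdot\|_A$ be the operator norm for $\langle x,y\rangle_A=x'Ay$. Each $D(m)A$ is self-adjoint and nonnegative for this inner product. Its smallest eigenvalue is
$$
\lambda(m)=\min_{x\ne0}\frac{x'AD(m)Ax}{x'Ax}\le\lambda_1. \tag{3}
$$

The *rate* of a schedule is $\Lambda(m)=\liminf_{t\to\infty}-t^{-1}\log\|\Phi(t)\|_A$. A constant schedule has rate $\lambda(m)$, and full activation has rate $\lambda_1$. For a schedule of period $T$, the rate is $-T^{-1}\log\rho(\Phi(T))$, where $\rho$ is the spectral radius. Its *sleep fraction* is the fraction of a period during which some $m_k(t)<1$. Since $\det\Phi(t)\ge e^{-t\operatorname{tr}A}$, every schedule satisfies
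$$
\Lambda(m)\le(\lambda_1+\dots+\lambda_N)/N. \tag{4}
$$

The next condition is used only to relate (2) to (1).

**(C1)** The data are i.i.d. in time and independent across nodes. The regressors have finite fourth moments. The noises have zero mean and finite variance and are independent of the regressors. The $a_n^k$ are independent Bernoulli variables with means $m_k(n\varepsilon)$, independent of the data.

Let $\Sigma_n$ be the second-moment matrix of the stacked error in (1), started from deterministic estimates. Put $\Gamma=\operatorname{diag}\{\mathbb E(v_n^k)^2R_k\}$, and let $\Sigma_\infty$ solve $A\Sigma_\infty+\Sigma_\infty A=\Gamma$.

*Proposition 2.1:* Assume (C1). Fix a schedule with period $T$, values in $[\kappa,1]^K$ for some $\kappa>0$, and sleep fraction at most $\gamma$. Let $\varepsilon\to0$ with $T/\varepsilon$ an integer.

1) For small $\varepsilon$, $\Sigma_n$ approaches a periodic sequence. The worst-case asymptotic contraction factor per iteration is $\exp(-2\varepsilon(\Lambda(m)+o(1)))$.
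2) The average of that sequence is $\varepsilon(\Sigma_\infty+O(\gamma)+o(1))$, where the constant in $O(\gamma)$ depends only on $A$, $\Gamma$ and $\kappa$.

*Proof:* See the Appendix. ∎

Thus a gain in rate obtained with a small sleep fraction leaves the time-averaged steady-state error almost unchanged.

## III. The Value of Scheduling

Section III-A treats networks in which timing cannot help, and Section III-B those in which it can. Section III-C combines the two into a criterion. A cone is *proper* if it is closed and convex, contains no line, and has nonempty interior.

### A. Aligned Covariances

*Definition 3.1:* The covariances are *aligned* if some proper cone $\mathcal C\subset\mathbb R^M$ satisfies $e^{-tR_k}\mathcal C\subset\mathcal C$ for all $k$ and all $t\ge0$.

An orthant serves whenever all $R_k$ have nonpositive off-diagonal entries in one orthonormal basis. This covers $M=1$ and commuting covariances.

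*Theorem 3.1:* Suppose the covariances are aligned. For any $\eta>0$, any schedule and any $T>0$, put $\overline m=T^{-1}\int_0^Tm(t)\,dt$. Then
$$
\|\Phi(T)\|_A\ \ge\ \big\|e^{-TD(\overline m)A}\big\|_A=e^{-T\lambda(\overline m)}\ \ge\ e^{-T\lambda_1}. \tag{5}
$$

*Proof:* See Section IV. ∎

The inequality holds for each schedule separately, however that schedule was generated. It also identifies the best rate under linear energy constraints on $\overline m$. This is the value of the semidefinite program that maximizes $\lambda$ subject to those constraints and $D(\overline m)\succeq\lambda A^{-1}$. Independent activation with fixed probabilities attains it.

### B. Reversing Walks

We use the following general position condition.

**(C2)** Each $R_k$ has simple eigenvalues. If $k$ and $l$ are neighbors, no eigenvector of $R_k$ is orthogonal to an eigenvector of $R_l$.

Let $u_k$ and $w_k$ be unit eigenvectors of $R_k$ for its smallest and largest eigenvalues. Call a matrix *reversing* if it has an algebraically simple negative eigenvalue that exceeds all its other eigenvalues in modulus. This property is open and is unchanged by positive scaling.

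*Definition 3.2:* A closed walk $k_0,k_1,\dots,k_\ell=k_0$ in the graph is *reversing* if, for some $t_1,\dots,t_\ell\ge0$, the matrix
$$
\Omega=\big(e^{-t_\ell R_{k_\ell}}R_{k_\ell}^{-1}\big)\cdots\big(e^{-t_1R_{k_1}}R_{k_1}^{-1}\big) \tag{6}
$$
is reversing.

Under (C2), a cycle is reversing whenever
$$
\prod_{i=1}^{\ell}u_{k_{i-1}}'u_{k_i}<0. \tag{7}
$$
Indeed, as $t_i\to\infty$, the normalized factors of (6) tend to $u_{k_i}u_{k_i}'$. Their product has rank one, and its trace is the left side of (7). We also use the companion condition
$$
(-1)^\ell\prod_{i=1}^{\ell}w_{k_{i-1}}'w_{k_i}<0. \tag{8}
$$
Neither condition depends on the signs chosen for the eigenvectors.

*Theorem 3.2:* Assume (C2), and suppose the graph has a reversing walk. Let

1) $J=2$; or
2) $J=N-1$, if some node has at least three neighbors; or
3) $J=N$, if some node has at least three neighbors and some cycle satisfies (8).

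For every sufficiently small $\eta>0$ there is $\kappa>0$ with the following property. For each $\gamma>0$, some periodic schedule with values in $[\kappa,1]^K$ and sleep fraction below $\gamma$ satisfies
$$
\Lambda(m)\ge\frac{\lambda_1+\dots+\lambda_J}{J}-\gamma. \tag{9}
$$
In case 3), the supremum of $\Lambda$ over all schedules is exactly $\operatorname{tr}A/N$.

*Proof:* See Section V-A. ∎

The floor $\kappa$ corresponds to the forced exploration of [1]. Multiplying a schedule by a constant slightly below one, and stretching time accordingly, also meets the strict upper bound on activation rates in [1, Eq. (58)].

### C. Main Result: Alignment Is Necessary and Sufficient

Adding an independent white component to the regressors of node $k$ replaces $R_k$ by $R_k+\sigma_kI_M$, with $\sigma_k\ge0$. This affects neither alignment nor (C2).

*Theorem 3.3:* Fix a connected weighted graph and covariances satisfying (C2). Consider all networks obtained by choosing $\eta>0$ and $\sigma_1,\dots,\sigma_K\ge0$. The following are equivalent:

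1) The covariances are aligned.
2) In each of these networks, no periodic schedule has a larger rate than its time average.
3) In each of these networks, no periodic schedule has a larger rate than full activation.

If these statements fail and some node has at least three neighbors, then $\Lambda(m)/\lambda_1$ is unbounded over these networks and their periodic schedules.

*Proof:* See Section V-B. ∎

*Remark 3.1:* The schedules of Theorem 3.2 depend on $A$. The gain is in the asymptotic rate, and we give no bound on the period or on the admissible $\eta$. We do not claim that the regret-matching rule of [1] produces these schedules. The theorem shows that the optimality of full activation cannot be deduced from (2) and bounds on the activation rates alone.

## IV. Proof of Theorem 3.1: The Averaging Inequality

Here and in Section V we use the Perron–Frobenius theorem for cones [18, Ch. 1]: if a matrix preserves a proper cone, then its spectral radius is an eigenvalue with an eigenvector in that cone.

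Only the first inequality of (5) needs proof. Write $D=D(m(t))$, $\overline D=D(\overline m)$ and $\lambda=\lambda(\overline m)$. By continuity in the schedule, we may assume $\overline D\succ0$.

*Step 1: A positive eigenvector.* Since the $R_k$ are symmetric, the dual cone $\mathcal C^*$ is also invariant. The interiors of $\mathcal C$ and $\mathcal C^*$ meet. Otherwise some $p\neq0$ would be nonnegative on $\mathcal C$ and nonpositive on $\mathcal C^*$, giving $p\in\mathcal C^*$ and $p'p\le0$. Replacing $\mathcal C$ by $\mathcal C\cap\mathcal C^*$, we may assume
$$
x'y\ge0\qquad\text{for all }x,y\in\mathcal C. \tag{10}
$$

Write $A=B-W$, where $B$ has diagonal blocks $B_k=R_k+\eta L_{kk}I_M$ and $W=\eta[q_{kl}]\otimes I_M$. For $t\ge0$, both $e^{-t\overline DB}$ and $e^{t\overline DW}$ preserve the product cone $\mathcal C^K$. By the Lie product formula, so does $e^{-\overline DA}$.

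The matrix $\overline DA$ is diagonalizable with real spectrum. Hence some nonzero $x_0\in\mathcal C^K$ satisfies $\overline DAx_0=\lambda x_0$. Put $z_0=\overline D^{-1}x_0\in\mathcal C^K$, and normalize so that $x_0'z_0=1$. For real $s$, let $A_s=A-s\overline D^{-1}$. Since $\lambda$ is the smallest eigenvalue of $\overline D^{1/2}A\overline D^{1/2}$,
$$
A_sx_0=(\lambda-s)z_0,\qquad A_\lambda\succeq0. \tag{11}
$$

*Step 2: Log-convexity.* Let $z_s$ solve $\dot z_s=-A_sDz_s$ with initial value $z_0$, and put $F(s)=x_0'z_s(T)$. Expand the solution in the Dyson series with perturbation $WD$. Between times $t_1$ and $t_2$, the unperturbed flow acts on block $k$ as
$$
e^{s\tau/\overline m_k}\,e^{-\tau B_k},\qquad \tau=\int_{t_1}^{t_2}m_k(t)\,dt.
$$
So $F(s)$ is a convergent sum, over walks $k_0,\dots,k_r$, of integrals over the jump times. Each integrand is a nonnegative scalar independent of $s$, multiplied by
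$$
e^{s\zeta}\,(x_0^{k_r})'e^{-\tau_rB_{k_r}}\cdots e^{-\tau_0B_{k_0}}z_0^{k_0},\qquad \zeta=\sum_i\tau_i/\overline m_{k_i},
$$
where superscripts denote blocks. This is nonnegative by (10), and $0\le\zeta\le T/\min_k\overline m_k$. Therefore $F(s)=\int e^{s\zeta}\nu(d\zeta)$ for a finite nonnegative measure $\nu$ of compact support.

By (11),
$$
F(s)=1+(s-\lambda)\int_0^Tz_0'Dz_s(t)\,dt.
$$
Write $z$ for the solution with $s=\lambda$. Then $e^{\lambda\zeta}\nu(d\zeta)$ is a probability measure with mean
$$
\overline\zeta=\frac{dF}{ds}(\lambda)=\int_0^Tz_0'Dz\,dt.
$$
Jensen's inequality gives
$$
F(0)\ge e^{-\lambda\overline\zeta}. \tag{12}
$$

*Step 3: The duality estimate.* Put $Y(t)=\int_0^tDz$, so that $z=z_0-A_\lambda Y$. By (11),
$$
\int_0^Tz'Dz\,dt=z_0'Y(T)-\tfrac12Y(T)'A_\lambda Y(T)\le\overline\zeta.
$$
Also $\int_0^Tz_0'Dz_0\,dt=Tz_0'\overline Dz_0=T$. Integrating $2z_0'Dz\le z'Dz+z_0'Dz_0$ gives $2\overline\zeta\le\overline\zeta+T$, so $\overline\zeta\le T$.

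Finally, the transition matrix of $\dot z=-ADz$ is $A\Phi A^{-1}$. Since $Ax_0=\lambda z_0$ and $x_0'Ax_0=\lambda$, (12) yields
$$
\frac{\langle x_0,\Phi(T)x_0\rangle_A}{\langle x_0,x_0\rangle_A}=F(0)\ge e^{-\lambda T}.
$$
This proves (5). ∎

## V. Proofs of Theorems 3.2 and 3.3: Acceleration

Both proofs rely on an elementary observation.

*Lemma 5.1:* Let $\mathcal T$ be a semigroup of real matrices that contains the identity. Suppose it has no invariant subspace other than zero and the whole space, and no invariant proper cone. If a vector $\xi$ and a linear functional $\omega$ satisfy $\omega(\xi)>0$, then $\omega(G\xi)<0$ for some $G\in\mathcal T$.

*Proof:* Otherwise $\omega\ge0$ on the closed convex cone $\mathcal C$ generated by $\mathcal T\xi$. This cone is invariant. Its span is a nonzero invariant subspace, hence the whole space. The invariant subspace $\mathcal C\cap(-\mathcal C)$ omits $\xi$, hence is zero. So $\mathcal C$ is proper, a contradiction. ∎

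### A. Proof of Theorem 3.2

For $0<\kappa<1$, let $\mathcal S$ be the semigroup of all transition matrices $\Phi(t)$ of schedules with values in $[\kappa,1]^K$. Call an index $j$ *free* if the exterior powers $\wedge^jG$, $G\in\mathcal S$, preserve no common proper cone in $\wedge^j\mathbb R^N$. Step 1 establishes irreducibility. Steps 2 and 3 show that every $j<J$ is free, and Step 4 constructs the schedule. We first take $\eta$ small and then take $\kappa$ small.

A *mode* $a$ is an eigenpair $(r_a,g_a)$ of some $R_k$, with $g_a$ a fixed unit eigenvector. Let $e_a\in\mathbb R^N$ equal $g_a$ in block $k$ and zero elsewhere. Let $E_{lk}$ denote the $K\times K$ matrix units, and put $E_k=E_{kk}\otimes I_M$.

In the basis $\{e_a\}$, the matrix $X(m)=D(m)A$ differs by $O(\eta)$ from the diagonal matrix with entries $d_a(m)=m_kr_a$. For modes $a$ at $k$ and $b$ at a neighbor $l$, (C2) gives
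$$
X(m)_{ab}=-\eta\,m_kq_{kl}\,g_a'g_b\ne0\qquad\text{if }m_k>0. \tag{13}
$$

*Step 1: Irreducibility.* We show that, for small $\eta$, the Lie algebra $\mathfrak g$ generated by $E_1A,\dots,E_KA$ contains $\mathfrak{sl}_N(\mathbb R)$.

If $a$ and $b$ lie at different nodes, the linear form $d_a-d_b$ differs from the form of every other ordered pair of modes. Its signs identify the two nodes, and its coefficients identify the two modes. Choose $m^*>0$ at which all these distinctions hold numerically.

For small $\eta$, the matrix $X=X(m^*)\in\mathfrak g$ has simple positive eigenvalues $\mu_a$ whose differences are separated in the same way. Its eigenbasis can be chosen to converge to $\{e_a\}$. In that eigenbasis, $\operatorname{ad}X$ multiplies the $(a,b)$ matrix unit by $\mu_a-\mu_b$. Thus, for $a$ and $b$ at different nodes, a polynomial in $\operatorname{ad}X$ isolates the $(a,b)$ entry of any element of $\mathfrak g$.

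Let $a$ be at $k$ and $b$ at a neighbor $l$. The element $E_kX=m_k^*E_kA$ has $(a,b)$ entry $\mu_b(E_k)_{ab}$. Since $E_k$ commutes with $D(m^*)R$,
$$
\eta^{-1}(\mu_b-\mu_a)(E_k)_{ab}=\big[E_k,\,D(m^*)(L\otimes I_M)\big]_{ab}\longrightarrow-m_k^*q_{kl}\,g_a'g_b\ne0
$$
as $\eta\to0$. Hence $\mathfrak g$ contains the matrix units of all ordered pairs of modes at neighboring nodes. The graph is connected, so these generate $\mathfrak{sl}_N(\mathbb R)$.

A subspace invariant under $\wedge^j\mathcal S$ is, by differentiation, invariant under the induced action of each $X(m)$ with $m\in[\kappa,1]^K$. It is therefore invariant under $\mathfrak g$. Since $\mathfrak{sl}_N(\mathbb R)$ acts irreducibly on $\wedge^j\mathbb R^N$, so does $\wedge^j\mathcal S$.

*Step 2: The index $1$ is free.* Let $\Pi_k=\lim_{t\to\infty}e^{-t(I-E_k)A}$, which describes a long sleep of node $k$ alone. It keeps the block $x^k$ and replaces the other blocks by the solution of $(Ax)^l=0$, $l\ne k$. That solution is $x^l=(\eta q_{lk}R_l^{-1}+O(\eta^2))x^k$. Since $\Pi_l=\Pi_lE_l$ and $\Pi_l=E_l+O(\eta)$, neighbors $k$ and $l$ satisfy, for fixed $t$,
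$$
e^{-tE_lA}\,\Pi_l\Pi_k=\eta q_{lk}\big(E_{lk}\otimes e^{-tR_l}R_l^{-1}+O(\eta)\big).
$$

Multiply these matrices along the reversing walk. After positive scaling, the product tends to $E_{k_0k_0}\otimes\Omega$, so it is reversing for small $\eta$. Fix such an $\eta$. The product remains reversing when each $\Pi_k$ is replaced by a long finite run and each zero rate by a small $\kappa>0$. Thus $\mathcal S$ contains a reversing matrix. By Perron–Frobenius, that matrix preserves no proper cone.

*Step 3: The other indices below $J$ are free.* When the $j$th and $(j+1)$th smallest eigenvalues of $X(m)$ differ, let $V(m)$ be the span of the eigenvectors of the $j$ smallest. The line $\wedge^jV(m)$ is then the dominant eigenspace of $\wedge^je^{-X(m)}$.

An invariant proper cone would contain exactly one of the two rays of this line, and would thus orient $V(m)$. This orientation would be continuous in $m$, because the cone is closed. It therefore suffices to find a closed path of rates along which the gap stays open and $V(m)$ returns with the opposite orientation.

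Call a set $I$ of modes *admissible* if at each node it consists of some number of the modes with the smallest $r_a$. For $|I|=j$, let $\mathcal M_I$ be the set of $m\in(0,1]^K$ such that $d_a(m)<d_b(m)$ whenever $a\in I$ and $b\notin I$. This set is convex. On any fixed segment in it, for small $\eta$, the gap is open and $V(m)$ is close to $\operatorname{span}\{e_a:a\in I\}$. The next lemma passes from one such set to another.

*Lemma 5.2:* Let $I_0\cup\{a\}$ and $I_0\cup\{b\}$ be admissible sets of size $j$, with $a$ and $b$ at neighboring nodes. There is a segment in $(0,1]^K$ from $\mathcal M_{I_0\cup\{a\}}$ to $\mathcal M_{I_0\cup\{b\}}$ along which the gap stays open for all small $\eta>0$. Transport along it replaces $e_a$ by $\operatorname{sgn}(g_a'g_b)\,e_b$ in the wedge product that orients $V(m)$.

*Proof:* Let $a$ be at node $k$. Since the local eigenvalues are simple, we can choose $m\in(0,1)^K$ such that $d_a=d_b=c$, the entries indexed by $I_0$ are below $c$, and all remaining entries are above $c$. Let $m_k$ increase through a short fixed interval centered at this value.

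The $j$th eigenvalue is $\mu=\min\{d_a,c\}+O(\eta)$, by Weyl's inequality for the similar symmetric matrix $D(m)^{1/2}AD(m)^{1/2}$. It stays a fixed distance from all diagonal entries other than $d_a$ and $d_b$. We may therefore eliminate the other coordinates from $(X-\mu I)v=0$. They are $O(\eta)(|v_a|+|v_b|)$, and
$$
\begin{pmatrix}d_a-\mu+O(\eta)&X_{ab}+O(\eta^2)\\ X_{ba}+O(\eta^2)&c-\mu+O(\eta)\end{pmatrix}\begin{pmatrix}v_a\\ v_b\end{pmatrix}=0.
$$
By (13), both off-diagonal entries are nonzero. So the eigenspace is a line, and $v_av_b\ne0$ along the whole segment. Since $X$ is diagonalizable, $\mu$ is simple and the gap is open.

At the start, $c-\mu$ is bounded below by a positive constant. The second row shows that $v_b/v_a$ is $O(\eta)$ and has the sign of $g_a'g_b$. At the end, the first row gives $v_a/v_b=O(\eta)$. Neither coordinate changes sign, so a continuous unit eigenvector moves from near $e_a$ to near $\operatorname{sgn}(g_a'g_b)e_b$. The span of the $j-1$ lower eigenvectors stays close to $\operatorname{span}\{e_i:i\in I_0\}$ throughout. ∎

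Call this move a *hop* $a\to b$. Successive hops are joined by segments inside the sets $\mathcal M_I$.

Suppose $k_0$ has distinct neighbors $k_1,k_2,k_3$, and let $2\le j\le N-2$. Choose an admissible set of $j-2$ modes that omits at least one mode at each of these four nodes. Let $a_i$ be the omitted mode at $k_i$ with the smallest eigenvalue. Add $a_1$ and $a_2$ to the set, and perform the six hops
$$
a_1\to a_0\to a_3,\qquad a_2\to a_0\to a_1,\qquad a_3\to a_0\to a_2.
$$
Each pair $\{a_0,a_i\}$ is used twice, so the signs from Lemma 5.2 cancel. The factor $e_{a_1}\wedge e_{a_2}$ returns as $e_{a_2}\wedge e_{a_1}$. The orientation is reversed, so $j$ is free.

For $j=N-1$, take a cycle satisfying (8), and let $b_i$ be the mode at $k_i$ with the largest eigenvalue. Start from all modes except $b_1$. Perform $b_2\to b_1$, $b_3\to b_2,\dots,b_\ell\to b_{\ell-1}$, and finally $b_1\to b_\ell$. Apart from the signs of the hops,
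$$
e_{b_2}\wedge\dots\wedge e_{b_\ell}\ \longmapsto\ e_{b_\ell}\wedge e_{b_2}\wedge\dots\wedge e_{b_{\ell-1}}=(-1)^\ell\,e_{b_2}\wedge\dots\wedge e_{b_\ell}.
$$
The total sign is that of the left side of (8), so $N-1$ is free.

These finitely many paths are compact subsets of $(0,1]^K$, so they lie in $[\kappa,1]^K$ for small $\kappa$. Both $\eta$ and $\kappa$ are now fixed.

*Step 4: Equalizing the decay exponents.* Consider a schedule of period $T$ with values in $[\kappa,1]^K$, and put $P=\Phi(T)$. Write the moduli of the eigenvalues of $P$ as $e^{-T\beta_i}$, with $0\le\beta_1\le\dots\le\beta_N$. Put $s_i=\beta_1+\dots+\beta_i$. Then $\Lambda(m)=\beta_1$, $\rho(\wedge^iP)=e^{-Ts_i}$ and $s_i\le\operatorname{tr}A$.

Suppose $\delta=\beta_{j+1}-\beta_j>0$ for some $j<J$. Then $\wedge^jP$ has a simple dominant eigenvalue $\alpha$, which is real. With right and left eigenvectors $\xi$ and $\omega$ normalized by $\omega(\xi)=1$,
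$$
(\wedge^jP)^n=\alpha^n\xi\omega+Z^n\quad(n\ge1),\qquad |\alpha|=e^{-Ts_j},\qquad\rho(Z)=e^{-T(s_j+\delta)}.
$$
By Steps 1–3 and Lemma 5.1, the function $t\mapsto\omega((\wedge^j\Phi(t))\xi)$ becomes negative for some schedule with values in $[\kappa,1]^K$. It starts at $1$. By continuity, some $G\in\mathcal S$ satisfies $\omega((\wedge^jG)\xi)=0$.

Let $\tau$ be the duration of $G$. Form the schedule of period $2nT+\tau$ whose transition matrix over one period is $P^nGP^n$. In its $j$th exterior power, the term containing $\alpha^{2n}$ vanishes. Gelfand's formula therefore gives
$$
\|\wedge^j(P^nGP^n)\|\le e^{-nT(2s_j+\delta)+o(n)},\qquad \|\wedge^i(P^nGP^n)\|\le e^{-2nTs_i+o(n)}\quad\text{for all }i.
$$
So the partial sums $s_i^{(n)}$ of the new schedule satisfy
$$
\liminf_n s_j^{(n)}\ge s_j+\delta/2,\qquad\liminf_n s_i^{(n)}\ge s_i\quad\text{for all }i. \tag{14}
$$
Its sleep fraction tends to that of the original schedule.

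Let $\mathcal F$ consist of the periodic schedules with values in $[\kappa,1]^K$, sleep fraction below $\gamma$, and $s_J>\lambda_1+\dots+\lambda_J-\gamma$. It contains full activation. Applied to a member of $\mathcal F$, the construction gives members of $\mathcal F$ for large $n$.

Choose a member at which $s_1+\dots+s_{J-1}$ is within $\gamma/(4J)$ of its finite supremum over $\mathcal F$. By (14), this member has $\beta_{j+1}-\beta_j\le\gamma/(2J)$ for every $j<J$. Hence
$$
\Lambda(m)=\beta_1\ge\frac{s_J}{J}-\frac\gamma2\ge\frac{\lambda_1+\dots+\lambda_J}{J}-\gamma .
$$
This is (9). For $J=N$, the bound (4) gives optimality. ∎

### B. Proof of Theorem 3.3

Added white excitation multiplies $e^{-tR_k}$ by a positive scalar. So 1) implies 2) by Theorem 3.1, applied at multiples of the period. By (3), 2) implies 3).

Now suppose the covariances are not aligned, so that $M\ge2$. A nonzero subspace invariant under all $R_k$ contains an eigenvector of $R_1$. By (C2), this vector has a nonzero component along every eigenvector of a neighbor's covariance, whose eigenvalues are simple. The subspace is therefore $\mathbb R^M$.

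Lemma 5.1 now gives a product $G$ of matrices $e^{-tR_k}$ with $u_1'Gu_1<0$. After positive scaling, $Ge^{-tR_1}$ tends to $Gu_1u_1'$ as $t\to\infty$, so it is reversing for some $t$.

Take a closed walk that visits the nodes occurring in this product in order, and assign time zero to its other steps. With added excitation, each factor of (6) is a positive multiple of $e^{-t_iR_{k_i}}(I+R_{k_i}/\sigma_{k_i})^{-1}$. Hence there is $\sigma_0$ such that the walk is reversing whenever all $\sigma_k\ge\sigma_0$.

Choose such $\sigma_k$ so that the smallest eigenvalues of the matrices $R_k+\sigma_kI$ are distinct. Then $\lambda_1<\lambda_2$ for small $\eta$, and Theorem 3.2 with $J=2$ shows that 3) fails.

For the last assertion, keep $\sigma_k=\sigma_0$ for $k\ge2$ and let $\sigma_1\to\infty$, choosing $\eta\le1$ small enough each time. Then $\lambda_1$ stays bounded, while $\lambda_{N-1}\ge\sigma_1$ because $M\ge2$. Theorem 3.2 with $J=N-1$ gives rates of at least $\sigma_1/(N-1)-\gamma$. ∎

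## VI. Examples

This section interprets the hypotheses in two settings.

### A. Two-Dimensional Parameters

Let $M=2$, with simple eigenvalues. The covariances are aligned exactly when the signs of the $u_k$ can be chosen so that they all lie within one right angle. Indeed, a cone satisfying (10) has opening at most $90^\circ$, and it contains $u_k$ or $-u_k$ by Perron–Frobenius. Conversely, each $R_k$ is a multiple of $I$ minus a positive multiple of $u_ku_k'$. Its off-diagonal entries are thus nonpositive when $u_k$ lies in the first quadrant. In particular, two nodes never gain from scheduling.

Three nodes can. Take a triangle with $u_1,u_2,u_3$ at angles $0^\circ,60^\circ,120^\circ$. For $\chi>1$, give $R_1$ the eigenvalues $1$ and $2\chi$, and give $R_2$ and $R_3$ the eigenvalues $\chi$ and $2\chi$. Condition (C2) holds, and the product in (7) is $-1/8$. As $\eta\to0$, we have $\lambda_1\to1$ and $\lambda_2\to\chi$. For weak coupling, sleeping therefore multiplies the rate by at least any prescribed factor below $(1+\chi)/2$.

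### B. Randomly Oriented Sensors

Let $M\ge2$ and $R_k=O_k\Delta_kO_k'$. Here each $\Delta_k$ is diagonal with distinct positive entries, and the $O_k$ are independent Haar orthogonal matrices. Then (C2) holds almost surely.

Given two unit vectors whose axes form an acute angle $\varphi$, a uniformly random third makes the product of the three inner products negative with probability $\varphi/\pi$. The density of $\varphi$ is proportional to $\sin^{M-2}\varphi$, which is nondecreasing on $[0,\pi/2]$. So the unconditional probability lies in $[1/4,1/2]$.

A triangle thus satisfies (7) with probability at least $1/4$, and (8) with probability at least $1/2$. Suppose the connected graph contains $t\ge2$ node-disjoint triangles. Then some node has at least three neighbors. With probability at least $1-(3/4)^t-2^{-t}$, the supremum of the rate is $\operatorname{tr}A/N$ for all sufficiently weak coupling.

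## VII. Conclusion

We examined whether the timing of activations can accelerate energy-aware diffusion LMS in the small step-size limit. For aligned covariances it cannot: constant activation probabilities are optimal for every energy budget and every horizon. For covariances in general position, alignment is also necessary for this to hold at all coupling strengths and levels of white excitation. In weakly coupled networks with a reversing walk, an arbitrarily small fraction of sleep can beat full activation, and under explicit further conditions it approaches the determinant bound. Whether a decentralized learning rule can find such schedules remains open.

## Appendix
## Proof of Proposition 2.1

Let $H_n=\operatorname{diag}\{h_n^1,\dots,h_n^K\}$ and $V_n=(v_n^1,\dots,v_n^K)'$. The stacked error satisfies $\widetilde\theta_n=F_n\widetilde\theta_{n-1}+\varepsilon D(a_n)H_n'V_n$, where
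$$
F_n=I-\varepsilon D(a_n)\big[\eta L\otimes I_M+H_n'H_n(I-\varepsilon\eta L\otimes I_M)\big].
$$
Under (C1) the cross terms have zero mean. With $D=D(m(n\varepsilon))$,
$$
\Sigma_n=\Sigma_{n-1}-\varepsilon(DA\Sigma_{n-1}+\Sigma_{n-1}AD)+\varepsilon^2\mathcal R_n(\Sigma_{n-1})+\varepsilon^2D\Gamma,
$$
where the linear maps $\mathcal R_n$ are periodic in $n$ and uniformly bounded. So $\Sigma_n/\varepsilon$ follows a consistent Euler scheme for
$$
\dot\Sigma=-DA\Sigma-\Sigma AD+D\Gamma. \tag{15}
$$

The affine map over one period therefore converges to that of (15). The linear part of the latter is $\Sigma\mapsto\Phi(T)\Sigma\Phi(T)'$, with spectral radius $e^{-2T\Lambda(m)}$. By (3), the flow (2) contracts the $A$-norm at rate at least $\kappa\lambda_1$, so this radius is below one. Continuity of the spectral radius proves 1).

It also follows that the periodic orbit of $\Sigma_n/\varepsilon$ converges uniformly to the periodic solution of (15). By the same contraction, that solution is bounded in terms of $A$, $\Gamma$ and $\kappa$ alone. Let $\overline\Sigma$ be its average over a period. Since $D=I$ outside a fraction $\gamma$ of the period, averaging (15) gives $A\overline\Sigma+\overline\Sigma A=\Gamma+O(\gamma)$. Hence $\overline\Sigma=\Sigma_\infty+O(\gamma)$, which proves 2). ∎
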